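\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\ffp}{\mathbf{f}_+}
\newcommand{\rr}{\mathbf{r}}
\DeclareMathOperator{\diag}{diag}

\title{Regular Simplex Gradients with Optimal Accuracy for Their Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coope and Tappenden showed that the gradient of an aligned regular simplex in $\R^n$ can be calculated with $\oo(n)$ operations and storage. Its error is at most $\frac12\sqrt n\,Lh$, where $h$ is the radius of the simplex and $L$ is a Lipschitz constant for the true gradient. In this work their simplex is embedded in a family of randomly oriented regular simplexes, indexed by $b=1,\dots,n+1$. The gradient costs $\oo(n\log 2b)$ operations and $\oo(n)$ storage. It always satisfies the original bound, and its root mean square error is at most $\frac72\sqrt{n/b}\,Lh$. Thus the error bound can be reduced by any fixed factor in $\oo(n)$ operations. In $\oo(n\log n)$ operations it can be reduced to $(1+o(1))Lh$, and the constant $1$ is best possible. We also prove that, for numerically stable linear algorithms, order $n\log b$ operations are necessary to gain a factor $\sqrt b$.
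\end{abstract}

\section{Introduction}\label{S_Intro}

Many derivative free optimization methods replace the gradient of $f:\R^n\to\R$ by the gradient of the affine function that interpolates $f$ at $n+1$ points. Both the cost and the accuracy of this \emph{simplex gradient} depend on where the points are placed. Here they are the vertices
\begin{equation}\label{eq:vertices}
 x_j=x_0+hv_j,\qquad \|v_j\|=1,\qquad j=1,\dots,n+1,
\end{equation}
of a regular simplex with centroid $x_0$ and radius $h$, so only the orientation remains to be chosen.

Coope and Tappenden \cite[Theorems 3 and 4]{CT19} aligned one arm of the simplex with the vector of all ones. They proved that, once the function values are known, the simplex gradient $g$ is available in $\oo(n)$ operations and $\oo(n)$ storage, and that
\begin{equation}\label{eq:old}
 \|g-\nabla f(x_0)\|\le \tfrac12\sqrt n\,Lh
\end{equation}
when $\nabla f$ has Lipschitz constant $L$. Diagonal quadratic models were later treated at the same cost \cite{CT20}. The order of this cost cannot be lowered, because $g$ has $n$ components. What can be improved is the accuracy that it buys. The factor $\sqrt n$ in \eqref{eq:old} matters whenever the function values are inexact, since $h$ cannot then be reduced freely.

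Better accuracy is known to be possible at a higher price. Lengyel et al.\ \cite{Lengyel} adapt the simplex to the Hessian, which must be known or estimated. Farzin et al.\ \cite{Farzin} remove the dimension from the leading error term of central differences by using spherical 4-designs, which have at least order $n^2$ points. Differences along a uniformly random orthonormal frame are studied in \cite{Kozak,FengWang,Loginov}. The closest result to ours is that of Loginov et al.\ \cite[Proposition 1]{Loginov}. For functions with H\"older smoothness greater than two, they bound the truncation error of such a frame independently of $n$, and their analysis uses the Poincar\'e inequality on the sphere. Their estimate takes at least $2n$ function values, and the frame is a dense matrix, which needs order $n^2$ storage and operations. Conversely, Choromanski et al.\ \cite{Choromanski} take directions from Hadamard type matrices so that a fast transform recovers the gradient; see also \cite{Rando}. We know of no dimension independent truncation bound for these fast schemes.

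The question considered here is how accurate a regular simplex gradient can be for a given amount of linear algebra. Our construction combines Fourier blocks with cheap random rotations, in the spirit of the fast Johnson--Lindenstrauss transform \cite{AC}. Table~\ref{tab} summarises the upper bounds.

\begin{table}[h]\centering\small
\begin{tabular}{lcccc}
\hline
Sample set & Values & Operations & Storage & Error\\ \hline
Aligned simplex \cite{CT19} & $n+1$ & $\oo(n)$ & $\oo(n)$ & $\frac12\sqrt n\,Lh$\\
Random frame \cite{Loginov} & $\ge 2n$ & order $n^2$ & order $n^2$ & independent of $n$\\
Theorems~\ref{T_cost} and \ref{T_error} & $n+1$ & $\oo(n\log 2b)$ & $\oo(n)$ & $\frac12\min\{1,7/\sqrt b\}\sqrt n\,Lh$\\
Theorem~\ref{T_free}, $d=2$ & $n+1$ & $\oo(n\log n)$ & $\oo(n)$ & $\sqrt2\,Lh$\\
Theorem~\ref{T_free}, $d\approx\log n$ & $n+1$ & $\oo(n\log n)$ & $\oo(n\log n)$ & $(1+o(1))Lh$\\ \hline
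\end{tabular}
\caption{Operations are counted after the function values are known. For random sample sets the error is the root mean square error.}\label{tab}
\end{table}

\subsection{Contributions}
The results of the paper are as follows.
\begin{enumerate}
\item \textbf{A gain of order $\sqrt b$ in $\oo(n\log 2b)$ operations.} For every $n$ and every $b\le n+1$ we construct a random regular simplex whose gradient has this cost, needs $\oo(n)$ storage, and has error $\frac72\sqrt{n/b}\,Lh$ with a Gaussian tail. The bound \eqref{eq:old} holds for every outcome. Before randomization, $b=1$ gives the simplex of \cite{CT19}. (See Sections~\ref{S_blocks}--\ref{S_error}.)
\item \textbf{Dimension independent error with the best constant.} Error $(1+o(1))Lh$ is attained in $\oo(n\log n)$ operations. No distribution of orientations does asymptotically better, whatever its cost. No fixed orientation improves asymptotically on \eqref{eq:old}. (See Sections~\ref{S_free} and \ref{S_accuracy}.)
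\item \textbf{The cost is optimal for stable algorithms.} A numerically stable linear algorithm needs order $n\log b$ operations to gain a factor $\sqrt b$. The assumption of stability cannot be dropped. (See Section~\ref{S_costlower}.)
\item \textbf{Extensions.} The lower bound on cost extends to general difference formulae. The upper bounds extend to $\oo(h^2)$ approximations and to inexact function values. (See Section~\ref{S_ext}.)
\end{enumerate}

\subsection{Paper Outline}
Section~\ref{S_prelim} collects notation and known tools. The simplexes are built and analysed in Section~\ref{S_construct}, and the matching lower bounds are proved in Section~\ref{S_lower}. Section~\ref{S_ext} contains the extensions, Section~\ref{S_example} gives an example in closed form, and Section~\ref{S_conc} concludes.

\section{Notation and Preliminaries}\label{S_prelim}

\subsection{Notation}
Throughout, $n\ge2$, $N:=n+1$ and $\alpha:=\sqrt{N/n}$. We write $e$ for a vector of ones, $e_j$ for the $j$th coordinate vector, and $\|\cdot\|$ for the Euclidean or spectral norm. The vector $\ffp\in\R^N$ has entries $f(x_j)$. Constants hidden by $\oo$ are absolute. An arithmetic operation, an elementary function, or the drawing of a random number counts as one operation.

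The class $\FL$ consists of the functions that are continuously differentiable near the closed ball of radius $h$ about $x_0$, and whose gradient has Lipschitz constant $L>0$ on that ball. The data $f$, $x_0$ and $h$ are always fixed before a random simplex is drawn. For $f\in\FL$ define the scaled remainder
\begin{equation}\label{eq:rho}
 \rho(u):=\frac{f(x_0+hu)-f(x_0)-hu^T\nabla f(x_0)}{Lh^2}.
\end{equation}
On the unit ball $\nabla\rho$ has Lipschitz constant $1$, $\|\nabla\rho\|\le1$ and $|\rho|\le\frac12$.

\subsection{Technical Preliminaries}
A random variable $X$ is \emph{$\sigma^2$-subgaussian} if $\E\exp(\lambda(X-\E X))\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$. Its variance is then at most $\sigma^2$. By Hoeffding's lemma \cite{Hoeffding}, a variable confined to an interval of length $c$ is $c^2/4$-subgaussian. The next two lemmas are standard.

\begin{lemma}\label{L_spheres}
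Let $u=(u^1,\dots,u^q)$ have independent blocks, with $u^i$ uniform on the sphere of radius $r_i$ about the origin of $\R^{d_i}$, $d_i\ge2$. Let $\phi$ be continuously differentiable with $\|\nabla\phi\|\le1$ on the product of these spheres. Then $\phi(u)$ is $\sigma^2$-subgaussian with $\sigma^2=\max_i r_i^2/(d_i-1)$.
\end{lemma}
\begin{proof}
The $i$th sphere satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(\psi^2)\le 2c\,\E\|\nabla\psi\|^2$ with $c=r_i^2/(d_i-1)$; see \cite{MW}, and \cite{Weissler} for the circle. The product satisfies it with the largest of these constants, and Herbst's argument gives the claim \cite[Chapter 5]{Ledoux}.
\end{proof}

\begin{lemma}\label{L_average}
Let $X_1,\dots,X_N$ be $\sigma^2$-subgaussian with common mean $c$. They need not be independent. Then $Y:=(\frac1N\sum_j(X_j-c)^2)^{1/2}$ satisfies $\E Y^2\le\sigma^2$, and $\PP(Y>t\sigma)\le t\exp((1-t^2)/2)$ for $t\ge1$.
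\end{lemma}
\begin{proof}
The first claim follows from the bound on the variances. Let $Z$ be an independent standard normal variable and let $0\le s<1$. Then
\[
 \E\exp\Big(\frac{s(X_j-c)^2}{2\sigma^2}\Big)=\E\exp\Big(\frac{\sqrt s\,Z(X_j-c)}{\sigma}\Big)\le\E\exp(sZ^2/2)=(1-s)^{-1/2}.
\]
By convexity the same bound holds for $\E\exp(sY^2/(2\sigma^2))$. Apply Markov's inequality with $s=1-t^{-2}$.
\end{proof}

One of the lower bounds uses the following extension theorem.

\begin{lemma}[Wells \cite{Wells}; see also \cite{ALM}]\label{L_Wells}
Let $D\subset\R^n$, $\phi:D\to\R$ and $G:D\to\R^n$ satisfy, for all $x,y\in D$,
\[
 \phi(y)-\phi(x)\le\tfrac12(G(x)+G(y))^T(y-x)+\tfrac14\|x-y\|^2-\tfrac14\|G(x)-G(y)\|^2 .
\]
Then $\phi$ extends to a differentiable function on $\R^n$ whose gradient has Lipschitz constant $1$ and equals $G$ on $D$.
\end{lemma}

\subsection{Simplex Gradients}

\begin{definition}
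A \emph{simplex matrix} is a matrix $W\in\R^{n\times N}$ with $WW^T=I$ and $We=0$. Equivalently, $W^TW=I-\frac1Nee^T$.
\end{definition}

The last identity says that the vectors $v_j=\alpha We_j$ have unit length and pairwise inner products $-1/n$. Hence simplex matrices correspond exactly to the regular simplexes \eqref{eq:vertices}. The interpolation conditions read $\ffp=ce+\alpha hW^Tg$ for some scalar $c$, and multiplication by $W$ gives
\begin{equation}\label{eq:g}
 g=\frac1{\alpha h}W\ffp .
\end{equation}
Substituting \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:identity}
 g-\nabla f(x_0)=\frac{Lh}{\alpha}W\rr,\qquad \rr:=(\rho(v_1),\dots,\rho(v_N))^T .
\end{equation}
Since $We=0$, $\|W\|=1$ and $N/\alpha^2=n$, it follows that for every $c\in\R$,
\begin{equation}\label{eq:spread}
 \|g-\nabla f(x_0)\|\le\sqrt n\,Lh\,\Big(\frac1N\sum_{j=1}^N(\rho(v_j)-c)^2\Big)^{1/2}.
\end{equation}
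The choice $c=0$ gives \eqref{eq:old} for every regular simplex. To do better we will make the remainders $\rho(v_j)$ nearly equal to each other.

\begin{definition}
A random estimate $g$ has \emph{error level} $\beta$ if $\E\|g-\nabla f(x_0)\|^2\le\beta^2$ and
\[
 \PP\big(\|g-\nabla f(x_0)\|>t\beta\big)\le t\exp\big((1-t^2)/2\big)\qquad\text{for all }t\ge1 .
\]
\end{definition}

\section{Constructing the simplex}\label{S_construct}

The aim is to spread each arm evenly over about $b$ coordinates, while keeping a fast algorithm for \eqref{eq:g}.

\subsection{A regular simplex built from Fourier blocks}\label{S_blocks}

For $m\ge1$ let $C_m\in\R^{(m-1)\times m}$ have the \emph{pairs} of rows
\[
 \sqrt{2/m}\,\big(\cos(2\pi kj/m)\big)_{j=0}^{m-1},\qquad
 \sqrt{2/m}\,\big(\sin(2\pi kj/m)\big)_{j=0}^{m-1},\qquad k=1,\dots,\lfloor (m-1)/2\rfloor,
\]
followed, if $m$ is even, by the row $((-1)^j/\sqrt m)_{j=0}^{m-1}$. Together with $e^T/\sqrt m$ these rows form the real orthogonal Fourier matrix. In every column, the two entries belonging to a pair have squares that sum to $2/m$.

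Fix an integer $b$ with $1\le b\le N$, and put $p:=\lfloor N/b\rfloor$ and $m:=\lfloor N/p\rfloor$, so that $b\le m<2b$. Divide $\{1,\dots,N\}$ into $p$ consecutive groups with sizes $m_1,\dots,m_p\in\{m,m+1\}$. Let the $i$th row of $P\in\R^{p\times N}$ be the indicator vector of the $i$th group divided by $\sqrt{m_i}$. Define the unit vectors
\[
 a:=\big(\sqrt{m_i/N}\big)_{i=1}^p,\qquad w:=\frac{a+e_p}{\|a+e_p\|},
\]
and let $A$ consist of the first $p-1$ rows of the Householder matrix $I-2ww^T$. Finally, let $W_b$ be the matrix
\begin{equation}\label{eq:Wb}
 \begin{bmatrix}\diag(C_{m_1},\dots,C_{m_p})\\ AP\end{bmatrix}
\end{equation}
with its rows reordered so that the pairs come first. Each pair then occupies one of the \emph{planes} $\mathrm{span}\{e_{2k-1},e_{2k}\}$, $k=1,\dots,\lfloor n/2\rfloor$.

\begin{lemma}\label{L_Wb}
$W_b$ is a simplex matrix, and so is $RW_b$ for every orthogonal $R$.
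\end{lemma}
\begin{proof}
The matrix \eqref{eq:Wb} has $(N-p)+(p-1)=n$ rows. The rows of its upper block and those of $P$ form an orthonormal basis of $\R^N$, and $AA^T=I$, so $W_bW_b^T=I$. Also $C_{m_i}e=0$. Since $Pe=\sqrt N a$ and $(I-2ww^T)a=-e_p$, we have $APe=0$. Both properties are preserved by $R$.
\end{proof}

\begin{remark}
If $b=1$ then $P=I$, and the first $n$ columns of $\alpha W_1$ form the matrix $\alpha(I-\gamma ee^T)$ with $\gamma=1/(N+\sqrt N)=\frac1n(1-1/\sqrt{n+1})$. This is the aligned simplex of \cite{CT19}. At the other extreme, $W_N=C_N$ gives the classical regular simplex on the trigonometric moment curve.
\end{remark}

\begin{definition}
Let $R$ permute the $\lfloor n/2\rfloor$ planes uniformly at random, and then rotate each plane through its own independent uniform angle. If $n$ is odd, $R$ fixes the last coordinate. The simplex with matrix $RW_b$ is the \emph{random simplex with block size $b$}.
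\end{definition}

\subsection{Calculating the gradient}\label{S_gradient}

For comparison with the lower bounds we keep track of stability as well as cost. A \emph{linear algorithm} \cite{Morgenstern} starts from inputs $y_1,\dots,y_\nu$. Its $t$th step forms $\lambda_tz'+\mu_tz''$, where $z',z''$ are inputs or earlier results and $\lambda_t,\mu_t$ are arbitrary real constants. Some of these quantities are declared to be the output vector. Write the two summands of step $t$ as $a_t^Ty$ and $c_t^Ty$. Let $s_t$ be the change in the output vector when $1$ is added to the result of step $t$ and the later steps are recomputed.

\begin{definition}\label{D_stable}
The \emph{sensitivity} of step $t$ is $\kappa_t:=\|s_t\|(\|a_t\|+\|c_t\|)$. The \emph{total sensitivity} is $K:=\sum_t\kappa_t$. The algorithm is \emph{$\kappa$-stable} if $\kappa_t\le\kappa$ for every $t$.
\end{definition}

Thus relative errors of size $\delta$ in the two summands of step $t$ move the output by at most $\kappa_t\delta\|y\|$. When we speak of an algorithm for a simplex gradient, we mean one for $y\mapsto Wy$. The scalar in \eqref{eq:g} costs $n$ further multiplications.

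\begin{theorem}\label{T_cost}
The random simplex with block size $b$ can be drawn in $\oo(n)$ operations, and any one vertex can be generated in $\oo(n)$ operations. Its gradient can be calculated from $\ffp$ in $\oo(n\log 2b)$ operations by an $\oo(1)$-stable linear algorithm. The total storage is $\oo(n)$.
\end{theorem}
\begin{proof}
The matrix $R$ is stored as a permutation and a list of angles, and it is drawn and applied in $\oo(n)$ operations. Each entry of $W_b$ has an explicit formula. This proves the statements about the simplex and its vertices.

To form $RW_by$, first take the unitary discrete Fourier transform of each group of entries of $y$. The real and imaginary parts of the results, scaled by $1$ or $\sqrt2$, contain $Py$ and the product of $y$ with the upper block of \eqref{eq:Wb}. Next apply the Householder matrix to $Py$ and discard the last entry. Finally reorder and apply $R$. Apart from the transforms, this takes $\oo(n)$ operations.

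For a transform of length $m$, and likewise $m+1$, use Bluestein's method \cite{Bluestein}. With $\chi_j:=\exp(\pi\mathrm{i}j^2/m)$,
\[
 m^{-1/2}\exp(2\pi\mathrm{i}jk/m)=\chi_k\cdot m^{-1/2}\overline{\chi_{k-j}}\cdot\chi_j .
\]
The middle factor is a Toeplitz matrix. Padded with zeros, it is the leading block of a circulant whose order is a power of two less than $4m$. The circulant is applied by two unitary radix-2 fast Fourier transforms and a multiplication by its eigenvalues. Each group therefore takes $\oo(m\log 2m)$ operations and $\oo(m)$ storage, including the preparation of the eigenvalues. The total cost is $\oo(n\log2b)$.

It remains to check stability. The eigenvalues have the form
\[
 m^{-1/2}\sum_{|j|<m}\exp(2\pi\mathrm{i}\phi(j)),\qquad \phi(x)=\theta x-\frac{x^2}{2m},\quad\theta\in\R .
\]
If $|\phi''|=\lambda>0$ on an interval of length $l\ge1$, then van der Corput's estimate bounds such a sum by $\oo(l\lambda^{1/2}+\lambda^{-1/2})$ \cite[Theorem 2.2]{GK}. Here $\lambda=1/m$ and $l\le 2m$, so the eigenvalues are $\oo(1)$.

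The algorithm is thus a succession of stages of three kinds. The first kind only reorders entries, discards them or pads with zeros, and contributes no sensitivity. The second is block diagonal with real blocks of order at most two and norm $\oo(1)$, and is clearly $\oo(1)$-stable on its own. The third is the reflection. There, a step in the accumulation of $w^Ty$ has $\|s_t\|=2$ and $\|a_t\|,\|c_t\|\le1$, and a step $y_i-2w_i(w^Ty)$ has $\kappa_t\le3$, so this stage is $4$-stable on its own. When stages are composed, $a_t$ and $c_t$ are multiplied by the transposed product of the earlier stages, and $s_t$ by the product of the later ones. If all groups are treated together, only two stages can have norm greater than one: the multiplication by the eigenvalues and the scaling by $\sqrt2$. Hence these products have norm $\oo(1)$, and so every $\kappa_t$ is $\oo(1)$.
\end{proof}

\subsection{Error bounds}\label{S_error}

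Theorem~\ref{T_cost} and the following bound together form the main result.

\begin{theorem}\label{T_error}
Let $f\in\FL$ and $1\le b\le n+1$. The gradient of the random simplex with block size $b$ satisfies \eqref{eq:old} for every outcome, and has error level
\[
 \frac72\sqrt{\frac nb}\,Lh .
\]
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{L_Wb} and \eqref{eq:spread}, and it implies the second if $b\le49$. Assume that $b\ge50$ and put $\ell:=\lfloor(m-1)/2\rfloor$. Then $\ell\ge(b-2)/2\ge0.48b$. Every group has at least $\ell$ pairs of rows, and $m_i\le2\ell+3$.

We first replace the arms by nearby vectors that share one distribution. Let $j$ belong to group $i$. The unit vector $y_j:=\alpha W_be_j$ has a component of length $\alpha\sqrt{2/m_i}$ in each of the planes occupied by the first $\ell$ pairs of that group. Let $u_j$ be its projection onto these $\ell$ planes, rescaled to unit length. Then
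\[
 y_j^Tu_j=\alpha\sqrt{2\ell/m_i}\ge\Big(1+\frac3{2\ell}\Big)^{-1/2}\ge1-\frac3{4\ell},
\]
so $\|y_j-u_j\|\le\delta:=\sqrt{3/(2\ell)}$. Put $X_j:=\rho(Ru_j)$. Since $v_j=Ry_j$ and $\|\nabla\rho\|\le1$ on the unit ball,
\begin{equation}\label{eq:near}
 |\rho(v_j)-X_j|\le\delta .
\end{equation}
Let $z_k$ be uniform on the unit circle of the $k$th plane, and let $J$ be a uniformly random set of $\ell$ planes, all of these being independent. Every $X_j$ has the same distribution as
\[
 X:=\rho\Big(\ell^{-1/2}\sum_{k\in J}z_k\Big).
\]

We claim that $X$ is $\sigma^2$-subgaussian with $\sigma^2:=5/(4\ell)$. Conditionally on $J$ it is $1/\ell$-subgaussian, by Lemma~\ref{L_spheres}. Now consider $F(J):=\E[X\mid J]$. Let $J'$ be a fixed set of $\ell-1$ planes, let $k\notin J'$, and put $z:=\ell^{-1/2}\sum_{i\in J'}z_i$. Because $\nabla\rho$ has Lipschitz constant $1$,
\[
 \big|\rho(z+\ell^{-1/2}z_k)-\rho(z)-\ell^{-1/2}z_k^T\nabla\rho(z)\big|\le\frac1{2\ell}.
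\]
The linear term has mean zero, so $|F(J'\cup\{k\})-\E\rho(z)|\le1/(2\ell)$. Consequently, exchanging one element of $J$ changes $F$ by at most $1/\ell$.

We now use the martingale argument for random permutations, which goes back to Maurey (see \cite[Chapter 4]{Ledoux}). Draw the elements of $J$ one at a time. Given the earlier draws, let $k$ and $k'$ be two possible values of the next one. The transposition of $k$ and $k'$ is a bijection between the completions of these two choices, and corresponding final sets are equal or differ by one exchange. Each of the $\ell$ martingale differences of $F(J)$ is therefore conditionally confined to an interval of length $1/\ell$. By Hoeffding's lemma, $F(J)$ is $1/(4\ell)$-subgaussian. Hence
\[
 \E\exp(\lambda(X-\E X))\le\exp\Big(\frac{\lambda^2}{2\ell}\Big)\,\E\exp\big(\lambda(F(J)-\E X)\big)\le\exp\Big(\frac{\lambda^2}{2}\cdot\frac5{4\ell}\Big),
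\]
which proves the claim.

Take $c=\E X$ in \eqref{eq:spread}. By \eqref{eq:near} and the triangle inequality,
\[
 \|g-\nabla f(x_0)\|\le\sqrt n\,Lh\,(Y+\delta),
\]
with $Y$ as in Lemma~\ref{L_average}. That lemma gives $\E(Y+\delta)^2\le(\sigma+\delta)^2$. It also gives the required tail, because $Y+\delta>t(\sigma+\delta)$ implies $Y>t\sigma$ when $t\ge1$. So $g$ has error level $\sqrt n\,Lh(\sigma+\delta)$, and
\[
 \sigma+\delta\le\frac{\sqrt{5/4}+\sqrt{3/2}}{\sqrt{0.48\,b}}<\frac{7}{2\sqrt b}.\qedhere
\]
\end{proof}

\subsection{An error bound independent of the dimension}\label{S_free}

With $b=N$, Theorem~\ref{T_error} already gives error level $\frac72Lh$. In this case the arms are spread exactly evenly, and the constant can be brought down to $1+o(1)$.

Let $d$ be even, with $2\le d\le n$. Divide the $n$ coordinates into $q:=\lfloor n/d\rfloor$ consecutive blocks with sizes $d_1=\dots=d_{q-1}=d$ and $d\le d_q<2d$. Let $Q:=\diag(Q_1,\dots,Q_q)$, where the $Q_i$ are independent, uniformly (Haar) distributed orthogonal matrices of orders $d_i$.

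\begin{theorem}\label{T_free}
For every $f\in\FL$, the gradient of the regular simplex with matrix $QC_N$ has error level
\[
 \sqrt{\frac d{d-1}}\;Lh .
\]
It can be calculated in $\oo(n\log n+nd)$ operations by an $\oo(1)$-stable linear algorithm. The storage, the cost of drawing $Q$ and the cost of generating a vertex are all $\oo(nd)$.
\end{theorem}
\begin{proof}
A Haar matrix of order $d_i$ can be drawn and stored, at a cost of $\oo(d_i^2)$, as a product of fewer than $d_i$ Householder reflections and a diagonal sign matrix \cite{Stewart}. The statements about cost and stability now follow as in Theorem~\ref{T_cost}.

Since $d$ is even, no pair of rows of $C_N$ is split between two blocks. Therefore the $i$th block of every column of $\alpha C_N$ has squared length $\alpha^2d_i/N=d_i/n$. It follows that each arm $v_j=\alpha QC_Ne_j$ has independent blocks, the $i$th being uniform on the sphere of radius $\sqrt{d_i/n}$. The variables $\rho(v_j)$ thus have a common mean, and by Lemma~\ref{L_spheres} they are subgaussian with
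\[
 \sigma^2=\max_i\frac{d_i}{n(d_i-1)}\le\frac{d}{n(d-1)} .
\]
Apply Lemma~\ref{L_average} to \eqref{eq:spread}.
\end{proof}

The choice $d=2$ gives error level $\sqrt2Lh$ with $\oo(n)$ storage, and a larger fixed $d$ brings the constant as close to $1$ as desired. With $d$ of order $\log n$ the level is $(1+\oo(1/\log n))Lh$, and the cost is still $\oo(n\log n)$.

\begin{remark}
Two qualifications are in order.
\begin{enumerate}
\item With a single block, $Q$ is a dense Haar matrix and the proof is essentially the random frame argument of \cite{Loginov}. The point of Theorem~\ref{T_free} is that blocks of constant size are enough, provided that they are applied to an evenly spread simplex.
\item The first $n$ vertices of the aligned simplex can be obtained from one another by editing two coordinates. This feature is lost here. In Theorem~\ref{T_cost} each vertex takes $\oo(n)$ operations, which is of the same order as reading it.
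\end{enumerate}
\end{remark}

\section{Lower bounds}\label{S_lower}

\subsection{Limits on accuracy}\label{S_accuracy}

The first result shows that a random orientation is needed.

\begin{proposition}\label{P_fixed}
For every regular simplex \eqref{eq:vertices} there is a quadratic $f\in\FL$ with
\[
 \|g-\nabla f(x_0)\|\ge\frac{n-1}{2\sqrt{n+1}}\,Lh .
\]
\end{proposition}
\begin{proof}
Choose $\xi\in\{-1,1\}^N$ with $|e^T\xi|\le1$, and let $\rho(u)=\frac12u^TW\diag(\xi)W^Tu$. Its Hessian has norm at most $1$. From $W^TW=I-\frac1Nee^T$,
\[
 \rho(v_j)=\frac{\alpha^2}2\Big(\Big(1-\frac2N\Big)\xi_j+\frac{e^T\xi}{N^2}\Big),
 \qquad\text{so}\qquad W\rr=\frac{n-1}{2n}W\xi .
\]
Now $\|W\xi\|^2=N-(e^T\xi)^2/N\ge n$, and \eqref{eq:identity} gives the result.
\end{proof}

The next shows that the constant in Theorem~\ref{T_free} is asymptotically best possible.

\begin{theorem}\label{T_constant}
Suppose that $\tau:=2\sqrt{(\ln N)/n}<1$. For every probability distribution on the regular simplexes \eqref{eq:vertices} there is an $f\in\FL$ with
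\[
 \E\|g-\nabla f(x_0)\|^2\ge(1-2/N)(1-\tau)^2L^2h^2 .
\]
\end{theorem}
\begin{proof}
Let $\theta$ have independent entries $\pm1/\sqrt n$ with equal probabilities. For a unit vector $v$, Hoeffding's inequality gives $\PP(|\theta^Tv|>\tau)\le2\exp(-n\tau^2/2)=2/N^2$. By a union bound and averaging, we can fix a unit vector $\theta$ such that, with probability at least $1-2/N$, all $N$ arms lie in the band
\[
 S:=\{u:\|u\|=1,\ |\theta^Tu|\le\tau\}.
\]
Apply Lemma~\ref{L_Wells} with $D=S\cup\{0\}$, $\phi=0$, $G=0$ on $S$, and $G(0)=(1-\tau)\theta$. Its hypothesis is trivial for two points of $S$. For $0$ and a point of $S$, in either order, it follows from
\[
 \tfrac12(1-\tau)\tau\le\tfrac14-\tfrac14(1-\tau)^2 .
\]
Let $\phi$ also denote the extension, and put $f(x):=Lh^2\phi((x-x_0)/h)$. Then $f\in\FL$ and $\|\nabla f(x_0)\|=(1-\tau)Lh$. Whenever all the arms lie in $S$ we have $\ffp=0$, and so $g=0$.
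\end{proof}

\subsection{Limits on cost}\label{S_costlower}

We show that an accurate simplex matrix has large entropy, and that each stable step creates only a bounded amount of it. For a matrix $B$ with rows $b_i^T$ put
\[
 H(B):=\sum_{i,j}B_{ij}^2\ln\frac{\|b_i\|^2}{B_{ij}^2},
\]
where zero entries contribute zero. Matrix entropy was introduced as a lower bound for the Fourier transform by Ailon \cite{Ailon13,Ailon16}, for unitary and for well conditioned circuits. Lemma~\ref{L_entropy} below is a version of his bound that places no restriction on the working storage or on what is left in it. The proof uses the Kalton--Peck map \cite{KP},
\[
 \Omega(a)_j:=a_j\ln\frac{\|a\|}{|a_j|}\qquad(\Omega(a)_j:=0\text{ if }a_j=0),
\]
which satisfies $\Omega(\lambda a)=\lambda\Omega(a)$ for all real $\lambda$, and $\Omega(e_j)=0$. The following inequality is theirs. We include a proof to fix the constant.

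\begin{lemma}\label{L_KP}
$\|\Omega(a+c)-\Omega(a)-\Omega(c)\|\le2(\|a\|+\|c\|)$.
\end{lemma}
\begin{proof}
By homogeneity, assume that $\|a\|+\|c\|=1$. Write $\Omega(a)=a\ln\|a\|-(a_j\ln|a_j|)_j$. The three terms of the first type contribute a vector of norm at most
\[
 \|a+c\|\ln\frac1{\|a+c\|}+\|a\|\ln\frac1{\|a\|}+\|c\|\ln\frac1{\|c\|}\le\exp(-1)+\ln2 .
\]
For the second type, note that $a_j$, $c_j$ and $-(a_j+c_j)$ sum to zero. Two of them, with absolute values $x$ and $y$, have the same sign. The third has the opposite sign and absolute value $x+y\le|a_j|+|c_j|$. The contribution to component $j$ therefore has absolute value
\[
 (x+y)\ln(x+y)-x\ln x-y\ln y\le(x+y)\ln2 .
\]
These contributions form a vector of norm at most $\ln2$, and $\exp(-1)+2\ln2<2$.
\end{proof}

\begin{lemma}\label{L_entropy}
If a linear algorithm with total sensitivity $K$ computes $y\mapsto By$, and $\|B\|\le1$, then $H(B)\le4K$.
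\end{lemma}
\begin{proof}
Attach the vector $\Omega(a)$ to each input or result $a^Ty$. The inputs receive the zero vector. By homogeneity, the vector attached to step $t$ is $\lambda_t$ times the vector of its first operand, plus $\mu_t$ times that of its second, plus
\[
 \Delta_t:=\Omega(a_t+c_t)-\Omega(a_t)-\Omega(c_t).
\]
In each component, then, the attached vectors are what the algorithm produces from zero input when $\Delta_t$ is added to the result of step $t$, for every $t$. By linearity, $\Omega(b_i)=\sum_t(s_t)_i\Delta_t$. Using Lemma~\ref{L_KP},
\[
 \tfrac12H(B)=\sum_ib_i^T\Omega(b_i)=\sum_t(B^Ts_t)^T\Delta_t\le\sum_t\|s_t\|\,\|\Delta_t\|\le2K.\qedhere
\]
\end{proof}

\begin{theorem}\label{T_lower}
Let $W$ be any random simplex matrix. Suppose that $y\mapsto Wy$ is computed by a linear algorithm, which may depend on $W$ in any way, with $\E K\le kn$. Then there is a separable quadratic $f\in\FL$ with
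\[
 \E\|g-\nabla f(x_0)\|^2\ge\tfrac14\big(N\exp(-4k)-1\big)L^2h^2 .
\]
\end{theorem}
\begin{proof}
Let $\rho(u)=\frac12\sum_i\xi_iu_i^2$, with $\xi$ uniform on $\{-1,1\}^n$ and independent of $W$. Then $\rho(v_j)=\frac12\alpha^2\sum_i\xi_iW_{ij}^2$ and $e^T\rr=\frac12\alpha^2\sum_i\xi_i$. Since $\|W\rr\|^2=\|\rr\|^2-(e^T\rr)^2/N$, averaging over $\xi$ in \eqref{eq:identity} gives
\[
 \E_\xi\|g-\nabla f(x_0)\|^2=\tfrac14\Big(\alpha^2\sum_{i,j}W_{ij}^4-1\Big)L^2h^2 .
\]
The weights $W_{ij}^2/n$ sum to one. By Jensen's inequality and Lemma~\ref{L_entropy},
\[
 \alpha^2\sum_{i,j}W_{ij}^4=N\sum_{i,j}\frac{W_{ij}^2}n\,W_{ij}^2\ge N\exp(-H(W)/n)\ge N\exp(-4K/n).
\]
Take expectations and use Jensen's inequality again. The stated bound holds on average over $\xi$, and hence for some fixed $\xi$.
\end{proof}

\begin{corollary}\label{C_tight}
Let $\kappa$ be a sufficiently large absolute constant, and let $b$ be an integer with $6\le b\le n/2$. Consider random regular simplexes whose root mean square error is at most $\sqrt{n/b}\,Lh$ for every $f\in\FL$. The least number of steps in which a $\kappa$-stable linear algorithm can calculate the gradient of such a simplex is $\Theta(n\log b)$. This order is attained with $\oo(n)$ storage.
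\end{corollary}
\begin{proof}
An algorithm with at most $T$ steps has $K\le\kappa T$. Theorem~\ref{T_lower} gives $N\exp(-4\kappa T/n)\le1+4n/b\le5N/b$, so
\[
 T\ge\frac n{4\kappa}\ln\frac b5 .
\]
For the upper bound, if $13b\le N$ use Theorems~\ref{T_cost} and \ref{T_error} with block size $13b$. Otherwise $\log n=\oo(\log b)$, and we use Theorem~\ref{T_free} with $d=2$.
\end{proof}

In particular, no $\oo(1)$-stable linear algorithm with $\oo(n)$ steps has error $o(\sqrt n)Lh$. The arbitrary constant factor supplied by Theorem~\ref{T_error} is all that such an algorithm can gain.

\begin{remark}\label{R_unstable}
The lower bound in Corollary~\ref{C_tight} is false without stability. It is shown in \cite{OAI1} that, along an unbounded sequence of lengths $N$, the discrete Fourier transform has exact complex linear circuits of size $o(N\log N)$. For these $N$, Theorem~\ref{T_free} with $d=2$ gives error level $\sqrt2Lh$ in $o(n\log n)$ steps. Similarly, \cite{OAI2} computes the transform of every length $m$ in $\oo(m(\log m)^{1-10^{-13}})$ exact complex operations, and the cost in Theorem~\ref{T_cost} inherits this saving if stability and the storage bound are not required. These results are not used elsewhere in the paper.
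\end{remark}

\section{Extensions}\label{S_ext}

\subsection{General difference formulae}

One might hope to avoid the cost $n\log b$ by giving up regularity or by using more points. Consider any formula
\begin{equation}\label{eq:general}
 g=\frac1hB\,\delta\mathbf f,\qquad (\delta\mathbf f)_j=f(x_0+hu_j)-f(x_0),\quad j=1,\dots,\nu,
\end{equation}
with
\begin{equation}\label{eq:normal}
 \|B\|\le1\qquad\text{and}\qquad\sum_{j=1}^\nu\|u_j\|^2\le\Lambda n .
\end{equation}
The first condition says that errors in the differences are amplified by at most $1/h$. Regular simplex gradients, and forward or central differences along any orthonormal basis, satisfy \eqref{eq:normal} with $\Lambda=2$. For fixed $\Lambda$ the error again decays at most exponentially in the number of stable steps per coordinate.

\begin{theorem}\label{T_general}
Suppose that every outcome of a random formula \eqref{eq:general} satisfies \eqref{eq:normal}, and that $B$ is applied by a linear algorithm with $K\le kn$. Then there is an $f\in\FL$ for which the root mean square error is at least
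\[
 \tfrac1{32}\exp\big(-8\Lambda(4k+1)\big)\sqrt n\,Lh .
\]
\end{theorem}
\begin{proof}
Put $\eta:=\exp(-8\Lambda(4k+1))$, $\tau:=\eta/4$ and $\psi(t):=t\,(\max\{0,1-|t|/\tau\})^2$. Then $\psi'(0)=1$, $\psi'$ has Lipschitz constant $4/\tau$, and $|\psi(t)|\le\min\{|t|,\tau\}$. For $\xi\in\{-1,1\}^n$ define $f\in\FL$ by
\[
 f(x_0+hu)=\tfrac14\tau Lh^2\sum_i\xi_i\psi(e_i^Tu).
\]
Let $U$ have columns $u_j$, and put $c_i:=\sum_jB_{ij}\psi(U_{ij})$. The $i$th component of $g-\nabla f(x_0)$ is linear in $\xi$, and the coefficient of $\xi_i$ in it is $\frac14\tau Lh(c_i-1)$. For uniformly random $\xi$, therefore,
\begin{equation}\label{eq:ci}
 \E_\xi\|g-\nabla f(x_0)\|^2\ge\Big(\frac{\tau Lh}4\Big)^2\sum_i(1-c_i)^2 .
\end{equation}

We show that $\sum_ic_i\le n/2$. The rows of $B$ have norm at most one, so the entries with $|B_{ij}|\ge\eta$ contribute at most $\tau\sum_{i,j}B_{ij}^2/\eta\le n/4$. By Lemma~\ref{L_entropy},
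\[
 \sum_{i,j}B_{ij}^2\ln\frac1{B_{ij}^2}=H(B)+\sum_i\|b_i\|^2\ln\frac1{\|b_i\|^2}\le(4k+1)n .
\]
All the terms on the left are nonnegative. Hence the squares of the entries with $|B_{ij}|<\eta$ sum to at most $(4k+1)n/\ln(\eta^{-2})=n/(16\Lambda)$. By the Cauchy--Schwarz inequality and \eqref{eq:normal}, these entries also contribute at most $n/4$.

It follows that $\sum_i(1-c_i)^2\ge n/4$, so the right side of \eqref{eq:ci} is at least $n(\eta Lh/32)^2$. Average over the random formula, and then fix $\xi$.
\end{proof}

\subsection{Second order accuracy}

As in \cite{CT19}, the gradients of the simplexes with arms $v_j$ and $-v_j$ may be averaged. This gives
\[
 \bar g:=\frac1{2\alpha h}W\big(f(x_0+hv_j)-f(x_0-hv_j)\big)_{j=1}^N,
\]
which needs a single product with $W$. If the Hessian has Lipschitz constant $M$, the usual Taylor estimate bounds the error by $\frac16\sqrt n\,Mh^2$. The factor $\sqrt n$ can again be removed.

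\begin{corollary}
Let $f$ be twice continuously differentiable near the closed ball of radius $h$ about $x_0$, and let $\nabla^2f$ have Lipschitz constant $M>0$ on that ball. For the simplex of Theorem~\ref{T_free}, $\bar g$ has error level $\frac12\sqrt{d/(d-1)}\,Mh^2$.
\end{corollary}
\begin{proof}
Put $\rho(u):=(f(x_0+hu)-f(x_0-hu)-2hu^T\nabla f(x_0))/(Mh^3)$. Then \eqref{eq:identity} holds for $\bar g$ with $Lh$ replaced by $Mh^2/2$. For $\|u\|\le1$, Taylor's theorem gives
\[
 \|\nabla\rho(u)\|=\frac{\|\nabla f(x_0+hu)+\nabla f(x_0-hu)-2\nabla f(x_0)\|}{Mh^2}\le1 .
\]
This is the only property of $\rho$ used in the proof of Theorem~\ref{T_free}.
\end{proof}

\subsection{Inexact function values}

Suppose that each function value has an error of at most $\epsilon$, which may depend on the simplex. By \eqref{eq:g}, this moves $g$ by at most $\sqrt n\,\epsilon/h$. For the simplex of Theorem~\ref{T_free} with $d=2$, the root mean square error is then at most $\sqrt2Lh+\sqrt n\,\epsilon/h$. At $h=(n/2)^{1/4}\sqrt{\epsilon/L}$ this equals
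\[
 2(2n)^{1/4}\sqrt{L\epsilon}.
\]
For a fixed regular simplex, take the quadratic in Proposition~\ref{P_fixed} and the errors $\epsilon\xi_j$. The error in $g$ is then at least
\[
 \frac{\sqrt n}\alpha\Big(\frac{n-1}{2n}Lh+\frac\epsilon h\Big)\ge\frac1\alpha\sqrt{2(n-1)L\epsilon}
\]
for every $h$. So the random simplex gains a factor of order $n^{1/4}$ even when each method uses its own best radius.

\section{An example}\label{S_example}

Let $n$ be even, $x_0=0$ and $f(x)=\frac L2\sum_i(-1)^{i+1}(e_i^Tx)^2$, so that $\nabla f(x_0)=0$. For the aligned simplex $W_1$ we find $\rho(v_j)=\frac12\alpha^2(1-2\gamma)(-1)^{j+1}$ for $j\le n$, and $\rho(v_N)=0$. These values sum to zero, so \eqref{eq:identity} gives
\[
 \|g\|=\tfrac12(1-2\gamma)\sqrt{n+1}\,Lh,\qquad\gamma=1/(N+\sqrt N).
\]
For the simplex of Theorem~\ref{T_free} with $d=2$ there are angles $\varphi_k$ such that
\[
 \rho(v_j)=\frac1n\sum_{k=1}^{n/2}\cos\big(\varphi_k+4\pi kj/N\big).
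\]
Since $N$ is odd, these $n/2$ cosine vectors are orthogonal to each other and to $e$, and each has squared length $N/2$. Hence $\|W\rr\|=\alpha/2$, and $\|g\|=\frac12Lh$ for every outcome. When $n=10^4$ the two errors are about $50Lh$ and $0.5Lh$, with the same radius and the same number of function values.

\section{Conclusion}\label{S_conc}

The aligned regular simplex is the first member of a family in which $\oo(n\log2b)$ operations and $\oo(n)$ storage give an error of order $\sqrt{n/b}\,Lh$. For stable linear algorithms this cost is optimal up to a constant factor. At the other end of the family, $\oo(n\log n)$ operations give error $(1+o(1))Lh$, which no regular simplex gradient can improve asymptotically.

\subsection{Future Work}

Two questions remain open. In view of Remark~\ref{R_unstable}, an unstable algorithm might achieve error $o(\sqrt n)Lh$ in $\oo(n)$ exact operations; our lower bounds do not exclude this. We also do not know whether error $(1+o(1))Lh$ is attainable with $\oo(n)$ storage, since the storage in Theorem~\ref{T_free} grows with $d$.

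\end{document}
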